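\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Grenander--Stone estimator: sharp oracle inequality and limit distribution over a general directed acyclic graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Grenander--Stone estimator of a discrete distribution $p$ mixes the empirical estimator with its isotonic regression, using a weight chosen by leave-one-out cross-validation. It is known to be $\sqrt n$-consistent at each fixed $p$. We prove that with quadratic cross-validation it is nearly as accurate as the best mixture for the observed sample: with probability at least $1-\delta$, the two squared $\ell_2$-errors differ by at most $C\|p\|_\infty/(n\delta)$. The constant is absolute, and the bound holds for every $n\ge2$ and every $p$, isotonic or not, on finite and countable partially ordered sets. No rule for choosing the weight improves the order $\|p\|_\infty/n$, and for this estimator the factor $1/\delta$ cannot be improved. We also find the limit distribution at isotonic $p$ and under local alternatives, which solves a problem left open by Pastukhov. The limit is a positive-part James--Stein rule that shrinks towards a cone.
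\end{abstract}

\section{Introduction}\label{sec:intro}

This paper connects two lines of research, shape-constrained estimation of a probability mass function (p.m.f.) and stacking. The maximum likelihood estimator of a monotone p.m.f., or Grenander estimator, was analysed by \cite{JW}, and the limit theory was extended to countable pre-ordered sets by \cite{AP}. Finite-sample bounds for isotonic least squares that allow misspecification were given by \cite{Bellec} for Gaussian errors and by \cite{SGP} for exchangeable errors.

Mixtures of the empirical estimator with a fixed probability vector go back to \cite{FH} and \cite{Stone}, who chose the weight by cross-validation. \cite{PaA} replaced the fixed vector by the Grenander estimator on $\mathbb N$. Then \cite{PaB} introduced the Grenander--Stone estimator over a general directed acyclic graph. The main theorem of that paper states that, at each fixed p.m.f.\ $p$, the estimator is strongly consistent and has error $O_p(n^{-1/2})$ in $\ell_k$ for $k\ge2$, and also in $\ell_1$ if $\sum_s\sqrt{p_s}<\infty$. The empirical estimator has the same properties, so the theorem does not account for the gains seen in the simulations. Its proof treats isotonic and non-isotonic $p$ separately and gives no uniformity between the two cases. Both papers leave open the limit distribution at an isotonic $p$ with flat regions.

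We know of no earlier oracle inequality for these estimators. For aggregation of densities that are fixed, or fitted on an independent sample, a cost of order $\|p\|_\infty/n$ per candidate was established by \cite{RT}. Oracle inequalities for cross-validated selection among linear projection estimators were proved by \cite{Celisse}. In Gaussian noise, \cite{BZ} used a second order Stein formula to study selection among nonlinear Lipschitz estimators, and James--Stein shrinkage towards a convex set was studied by \cite{Bock} and \cite{KT}. In our problem one candidate is nonlinear, the candidates and the weight all come from one sample, and the counts may be far from Gaussian.

\subsection{Notation}

Let $\cS$ be a finite or countable set with a partial order $\preceq$, for instance the reachability order of a directed acyclic graph. Let $\cP$ be the set of p.m.f.s on $\cS$. We write $e_s$ for the unit vector at $s$, $\|\cdot\|_k$ for the $\ell_k$-norm over all of $\cS$, and $\|\cdot\|=\|\cdot\|_2$. The isotonic cone is
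\[
\cK=\{f\in\ell_2: f_s\le f_t \text{ whenever } s\preceq t\}.
\]
Let $\Pi$ be the $\ell_2$-projection onto $\cK$, and let $R(f)=f-\Pi(f)$ be the residual. The following is assumed throughout.

\begin{assumption}\label{as}
For each $s\in\cS$ the set $\{t: s\preceq t\}$ is finite.
\end{assumption}

This holds as soon as some isotonic p.m.f.\ has support $\cS$. It covers all finite graphs and the case of decreasing distributions on $\mathbb N^m$.

The observations $z_1,\dots,z_n$, $n\ge2$, are i.i.d.\ with p.m.f.\ $p$. A \emph{count vector} is a finite sum of unit vectors. We put
\[
x=\sum_{i=1}^n e_{z_i},\qquad x^{(i)}=x-e_{z_i},\qquad \hat p_n=x/n,\qquad \hat g_n=\Pi(\hat p_n).
\]
By Lemma \ref{lem:iso} below, $\hat g_n\in\cP$. It is the Grenander estimator. The letter $C$ denotes absolute constants.

\subsection{Statement of the problem}

For $\beta\in[0,1]$ let
\[
\phi_n(\beta)=\beta\hat g_n+(1-\beta)\hat p_n,\qquad
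\phi_n^{(i)}(\beta)=\frac{\beta\,\Pi(x^{(i)})+(1-\beta)x^{(i)}}{n-1}.
\]
For $j=1,2$ let $\hat\beta_n^{(L_j)}$ be the smallest minimiser over $[0,1]$ of
\[
CV_j(\beta)=\sum_{i=1}^n\|e_{z_i}-\phi_n^{(i)}(\beta)\|_j^j .
\]
The Grenander--Stone estimator with $L_j$ loss is $\hat\phi_n^{(L_j)}=\phi_n(\hat\beta_n^{(L_j)})$. We drop the superscript in statements that hold for both losses.

Our benchmark is an oracle that knows $p$, sees the sample and takes the best weight. The regret of the estimator and the risk of the oracle are
\[
\Delta_n=\|\hat\phi_n^{(L_2)}-p\|^2-\min_{\beta\in[0,1]}\|\phi_n(\beta)-p\|^2,
\qquad
\cR_n^*=\E\min_{\beta\in[0,1]}\|\phi_n(\beta)-p\|^2 .
\]
We measure them in units of
\[
\sigma_n^2=\|p\|_\infty/n,
\]
which bounds the variance of $\hat p_n$ in any single direction. For comparison, the total risk of $\hat p_n$ is $(1-\|p\|^2)/n$.

\subsection{Contribution of the paper}

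We strengthen the main theorem of \cite{PaB}, for the same estimator, in three ways. First, the $\sqrt n$-rate in $\ell_k$, $k\ge2$, holds in finite samples, uniformly over distributions and graphs. Second, and this is our main result, the regret $\Delta_n$ is of order $\sigma_n^2$, with the same uniformity, and this order is optimal. If $p$ is spread over $d$ cells of comparable mass, $\sigma_n^2$ is about $d$ times smaller than the known bound $1/n$ on the squared error. Third, we identify the limit distribution at every isotonic $p$, for both losses.

\subsection{Organisation of the paper}

Section \ref{sec:beta} expresses the mixture parameters through isotonic residuals. Section \ref{sec:oracle} contains the finite-sample upper and lower bounds, and Section \ref{sec:limit} the limit theorem. Open questions are collected in Section \ref{sec:disc}. All proofs are in the supplementary material at the end.

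\section{Representation of the mixture parameter}\label{sec:beta}

Put $r=R(x)$ and $r^{(i)}=R(x^{(i)})$, and define
\[
a=\|r\|^2,\qquad \bar a=\frac1{n-1}\sum_{i=1}^n\|r^{(i)}\|^2,\qquad
D=\sum_{i=1}^n\big(r_{z_i}-r^{(i)}_{z_i}\big).
\]
Here $a$ measures how far the counts are from being isotonic, and $D$ is a discrete divergence of the residual map. If $a=0$, all the mixtures $\phi_n(\beta)$ coincide. Otherwise the formulas in Theorem 1 of \cite{PaB} take the following form, from which we derive two inequalities.

\begin{theorem}\label{thm:beta}
Let $a>0$. Then $\bar a>0$, $0\le D\le n$, and
\begin{equation}\label{eq:beta}
\hat\beta_n^{(L_1)}=1\{a<D\},\qquad
\hat\beta_n^{(L_2)}=1-\min\Big\{1,\frac{(a-D)_+}{\bar a}\Big\}.
\end{equation}
For both losses $\hat\beta_n^2\,a\le D$. Moreover,
\begin{equation}\label{eq:abar}
\frac{n-1}{n}\le\frac{\bar a}{a}\le\frac n{n-1}\qquad\text{whenever } D<a .
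\end{equation}
\end{theorem}

Thus the $L_2$ weight is close to the James--Stein weight $\min\{1,D/a\}$, and the $L_1$ weight is the corresponding pretest.

The stacked Grenander estimator of \cite{PaA} is based on a slightly different criterion. By Theorem 1 of that paper, its weight is the $L_2$ weight in \eqref{eq:beta} with $\bar a$ replaced by $(n-1)a/n$. This choice satisfies \eqref{eq:abar} and $\hat\beta_n^2a\le D$. All results below on $\hat\phi_n^{(L_2)}$ therefore hold for that estimator, with the same proofs.

\section{Rate of convergence and oracle inequality}\label{sec:oracle}

Theorem \ref{thm:beta} implies that cross-validation never moves the estimator far from $\hat p_n$.

\begin{theorem}\label{thm:rate}
For both losses and every sample, $\|\hat\phi_n-\hat p_n\|\le n^{-1/2}$. Consequently, for all $p\in\cP$, $n\ge2$, $t>0$ and $2\le k\le\infty$,
\[
\Prob\big(n^{1/2}\|\hat\phi_n-p\|_k>2+t\big)\le e^{-t^2},
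\]
and $\hat\phi_n\to p$ almost surely in $\ell_k$ for $1\le k\le\infty$.
\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{thm:oracle}
For every $p\in\cP$ and every $n\ge2$ the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hat\phi_n^{(L_2)}-p\|^2\le\min_{\beta\in[0,1]}\|\phi_n(\beta)-p\|^2+\frac{1100\,\|p\|_\infty}{n\delta}.
\]
\item $\E\|\hat\phi_n^{(L_2)}-p\|^2\le\cR_n^*+C\sigma_n^2\log(2+\cR_n^*/\sigma_n^2)$.
\item $\|\hat\phi_n^{(L_1)}-p\|^2\le\|\hat p_n-p\|^2+\Delta_n$ for every sample.
\end{enumerate}
\end{theorem}

By (ii), the ratio of the risk to the oracle risk tends to one along any sequence of graphs, distributions and sample sizes with $\cR_n^*/\sigma_n^2\to\infty$. For example, let $p$ be uniform on a chain of $d$ points. The oracle is then $\hat g_n$, whose risk is $(nd)^{-1}\sum_{j=2}^d1/j$ by Corollary 3.3 of \cite{SGP}. Hence, as $d\to\infty$,
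\[
\E\|\hat\phi_n^{(L_2)}-p\|^2=\frac{\log d+O(\log\log d)}{nd}\qquad\text{uniformly in } n\ge2 .
\]

The proof reduces the regret to a centred leave-one-out sum. The direct bound on the variance of this sum involves $\E D$, which need not be comparable with $\E a$. We avoid this term by comparing the residual with the projection of $x$ onto a truncated polar cone.

Both factors in the remainder in (i) are optimal. Let $\cS_d=\{s_1,t_1,\dots,s_d,t_d\}$ be the graph with the $d$ disjoint edges $s_j\preceq t_j$.

\begin{theorem}\label{thm:lower}
Let $\cS=\cS_d$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $10^4\le d\le n^2$. For every statistic $\tilde\beta$ with values in $[0,1]$ there is $p\in\cP$ with $1/(2d)\le\|p\|_\infty\le1/d$ such that
\[
\Prob\Big(\|\phi_n(\tilde\beta)-p\|^2-\min_{\beta\in[0,1]}\|\phi_n(\beta)-p\|^2\ge\frac{\|p\|_\infty}{40960\,n}\Big)\ge0.16 .
\]
\item If $n=2$, $p$ is uniform and $\delta=1/(4d)$, then $\Prob\{\Delta_n\ge\sigma_n^2/(2\delta)\}\ge\delta$.
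\end{enumerate}
\end{theorem}

In one dimension the oracle risk can be bounded explicitly.

\begin{theorem}\label{thm:chain}
Let $\cS$ be a chain of $d$ points, and let $k(u)$ be the number of distinct values of a vector $u$. For every $p\in\cP$ and $n\ge2$,
\[
\E\|\hat\phi_n^{(L_2)}-p\|^2\le\inf_{u\in\cK}\Big\{\frac{\|u-p\|^2}{1+n\|u-p\|^2}
+C\,\frac{\|p\|_\infty}{n}\,k(u)\log\frac{ed}{k(u)}\Big\}.
\]
\end{theorem}

The corresponding inequality for isotonic least squares \citep[Theorem 3.2]{Bellec} has the bias term $\|u-p\|^2$. Here the bias term is smaller than both $\|u-p\|^2$ and $1/n$. Suppose, for instance, that $\|p-\Pi(p)\|^2=1/n$ and that the second term at $u=\Pi(p)$ is $o(1/n)$. Then the empirical and Grenander estimators both have risk at least $(1-o(1))/n$, while the stacked estimator has risk at most $(1/2+o(1))/n$.

\section{Asymptotic distribution}\label{sec:limit}

Let $Y$ be the centred Gaussian element of $\ell_2$ with $\E Y_sY_t=p_s1\{s=t\}-p_sp_t$. At a fixed non-isotonic $p$, the limit of $n^{1/2}(\hat\phi_n-p)$ is $Y$ \citep{PaB}. We treat the remaining case, and we allow local perturbations that need not be isotonic.

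For $u\in\cK$ define the cone
\[
\cT_u=\{v\in\ell_2: v_s\le v_t\text{ whenever } s\preceq t\text{ and } u_s=u_t\}.
\]
Fix an isotonic $p\in\cP$ and $h\in\ell_2$. Let $G$ be the projection of $Y+h$ onto $\cT_p$, and let $U=Y+h-G$. In other words, $G$ is obtained by a separate isotonic regression on each level set $A_c=\{s:p_s=c\}$. Let $N_c$ be the number of distinct values of $G$ on $A_c$, and put
\[
\nu=\sum_{c>0}c\,(|A_c|-N_c)\in[0,1],
\]
where the sum runs over the distinct positive values of $p$.

\begin{theorem}\label{thm:limit}
Let $p\in\cP$ be isotonic. Suppose that the sample of size $n$ is drawn from $p_n\in\cP$, where $n^{1/2}(p_n-p)\to h$ in $\ell_2$. Then, in $\ell_2$,
\begin{align*}
n^{1/2}(\hat\phi_n^{(L_2)}-p_n)&\stackrel d\to Y-\min\{1,\nu/\|U\|^2\}\,U,\\
n^{1/2}(\hat\phi_n^{(L_1)}-p_n)&\stackrel d\to Y-1\{\|U\|^2<\nu\}\,U,
\end{align*}
where both limits are read as $Y$ on the event $U=0$.
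\end{theorem}

The case $p_n=p$ answers the question in \cite{PaB}, and also the question on the stacked Grenander estimator in \cite{PaA}. The $L_2$ limit is a rule of the kind studied by \cite{Bock}: the amount of shrinkage depends on the face of the cone onto which the observation is projected.

The theorem also separates the two losses. Let $p$ be uniform on a chain of $d$ points, $h=0$ and $N=N_{1/d}$. Then $\E N=\sum_{j\le d}1/j$ and, given $N$, the variable $d\|U\|^2$ is $\chi^2_{d-N}$ \citep[Chapter 2]{RWD}. The limiting weights are
\[
\min\{1,(d-N)/\chi^2_{d-N}\}\qquad\text{and}\qquad 1\{\chi^2_{d-N}<d-N\}.
\]
For large $d$ the first is close to one, while the second is zero with probability close to $1/2$. So the $L_1$ version returns $\hat p_n$ about half of the time, and parts (i) and (ii) of Theorem \ref{thm:oracle} do not extend to it.

\section{Discussion and future directions}\label{sec:disc}

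With $L_2$ loss, learning the mixture parameter costs about as much as estimating one coordinate of $p$, whatever the size and shape of the graph. The $L_1$ version is never much worse than the empirical estimator, but it can miss a large part of the available gain.

Several questions remain. The bound in probability has no logarithmic factor, but we do not know whether the logarithm in the bound in expectation can be removed. Our lower bounds concern the worst case over graphs, and particular graphs may allow a smaller regret. The numerical constants have not been optimised, and we have not improved the known $\ell_1$-rate. Finally, the proof uses that isotonic regression preserves order and total mass, so stacking with a convex or log-concave estimator needs a further argument.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Proofs of all results}

We use the following standard facts. The projection $v$ onto a closed convex subset of $\ell_2$ satisfies
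\begin{equation}\label{eq:firm}
\|v(f)-v(f')\|^2\le\ip{v(f)-v(f')}{f-f'} .
\end{equation}
By Moreau's decomposition, $R$ is the projection onto the polar cone $\cK^\circ=\{v:\ip vf\le0\text{ for all }f\in\cK\}$, and $\ip{R(f)}{\Pi(f)}=0$. Hence $\ip{R(f)}f=\|R(f)\|^2$ and $\ip{R(f)}{f'}\le\ip{R(f)}{R(f')}$, which gives
\begin{equation}\label{eq:grad}
\|R(f')\|^2\ge\|R(f)\|^2+2\ip{R(f)}{f'-f}.
\end{equation}
The maps $\Pi$ and $R$ are positively homogeneous, and $\|R(\cdot)\|$, the distance to $\cK$, is convex.

Parts (i) and (ii) of the next lemma are classical for finite $\cS$ \citep{RWD}.

\begin{lemma}\label{lem:iso}
Let $y$ be a count vector and $s\in\cS$.
\begin{enumerate}[label=(\roman*)]
\item If $f\le f'$ coordinatewise, then $\Pi(f)\le\Pi(f')$. In particular $\Pi(y)\ge0$.
\item $\Pi(y)$ has finite support. The residual $R(y)$ sums to zero over each set $\{\Pi(y)=c\}$ with $c>0$, and vanishes on $\{\Pi(y)=0\}$.
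\item The increment $w=R(y+e_s)-R(y)$ satisfies $\|w\|^2\le w_s\le1$ and $|\ip pw|\le\|p\|_\infty$.
\item $\sum_t(R_t(y))_+=\sum_t(R_t(y))_-\le\|R(y)\|^2$. If $R(y)\neq0$, then $\|R(y)\|^2\ge1/2$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
(i) Let $g=\Pi(f)$, $g'=\Pi(f')$ and $w=(g-g')_+$. The vectors $g-w=\min(g,g')$ and $g'+w=\max(g,g')$ lie in $\cK$. Therefore $\ip{f-g}{-w}\le0$ and $\ip{f'-g'}w\le0$. Adding these gives $\ip{f'-f}w+\|w\|^2\le0$, so $w=0$.

(ii) Let $g=\Pi(y)$. Since $g\in\ell_2$, a positive value $c$ of $g$ is isolated among its values and is taken on a finite set $B$. Thus $g\pm\varepsilon1_B\in\cK$ for small $\varepsilon$, and $\ip{R(y)}{1_B}=0$. In particular $B$ meets the support of $y$, so $F=\{g>0\}$ is finite. For $s\notin F$ put $F'=F\cup\{t:s\preceq t\}$. By Assumption \ref{as}, $1_{F'}\in\cK$. Hence $0\ge\ip{R(y)}{1_{F'}}=\sum_{t\in F'\setminus F}y_t$, and $y_s=0$.

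(iii) The first claim follows from \eqref{eq:firm}. By (i) and (ii), $\pi=\Pi(y+e_s)-\Pi(y)$ is a probability vector. So $\ip pw=p_s-\ip p\pi$ is a difference of two numbers in $[0,\|p\|_\infty]$.

(iv) Consider a set $\{\Pi(y)=c\}$ with $c>0$, and let $\gamma$ be the fractional part of $c$. On this set the positive and negative parts of $R(y)$ have the same sum $S$. As $y$ is integer valued, positive residuals are at least $1-\gamma$ and negative residuals are at most $-\gamma$. The sum of squared residuals on the set is therefore at least $(1-\gamma)S+\gamma S=S$. Summing over $c$ proves the first claim. If $y\notin\cK$, then $y_s\ge y_t+1$ for some $s\preceq t$, which proves the second.
\eop

The next lemma plays the role of the second order Stein formula of \cite{BZ}. The treatment of the cross terms is a classical device in the analysis of leave-one-out estimates, cf.\ \cite{RW} and \cite{DW}. From now on we write
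\[
\lambda=n\|p\|_\infty=n^2\sigma_n^2,\qquad z=z_{n-1},\qquad X=x^{(n)},\qquad X'=X-e_z .
\]

\begin{lemma}\label{lem:var}
Let $v$ map count vectors into $\ell_2$ and be bounded on those with total at most $n$. Put $\zeta_i=\ip{e_{z_i}-p}{v(x^{(i)})}$ and $M_v=\sum_i\zeta_i$. Then $\sum_i\E\zeta_i^2\le\lambda\E\|v(X)\|^2$ and
\begin{equation}\label{eq:var1}
\E M_v^2\le\lambda\big\{\E\|v(X)\|^2+(n-1)\,\E\|v(X)-\E[v(X)\mid X']\|^2\big\}.
\end{equation}
If $v$ is the projection onto a closed convex set $V$ with $0\in V\subset\cK^\circ$, then
\begin{equation}\label{eq:var2}
\E M_v^2\le\lambda\big\{2\,\E\|R(X)\|^2-(n-1)\,\E\ip p{v(X)}\big\}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
For fixed $w$ we have $\E\ip{e_{z_1}-p}w^2\le\|p\|_\infty\|w\|^2$. Since $x^{(i)}$ is independent of $z_i$, this gives the first claim. Let $\E_i$ denote integration over $z_i$. From $\E_i\zeta_i=0$, the Cauchy--Schwarz inequality and symmetry,
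\begin{align*}
\E\zeta_1\zeta_2&=\E(\zeta_1-\E_2\zeta_1)(\zeta_2-\E_1\zeta_2)\le\E(\zeta_1-\E_2\zeta_1)^2\\
&\le\|p\|_\infty\,\E\|v(x^{(1)})-\E_2v(x^{(1)})\|^2 .
\end{align*}
There are $n(n-1)$ such cross terms, and \eqref{eq:var1} follows.

Now let $v$ be the projection onto $V$, and let $z'$ be a further independent observation. By \eqref{eq:firm},
\begin{align*}
\E\|v(X)-\E[v(X)\mid X']\|^2&=\tfrac12\E\|v(X'+e_z)-v(X'+e_{z'})\|^2\\
&\le\tfrac12\E\ip{v(X'+e_z)-v(X'+e_{z'})}{e_z-e_{z'}}=\E\ip{v(X)}{e_z-p}.
\end{align*}
By exchangeability, $n-1$ times the right side equals $\E\ip{v(X)}{X-(n-1)p}$. Finally, $0\in V\subset\cK^\circ$ gives
\[
\|v(X)\|^2\le\ip{v(X)}X\le\ip{v(X)}{R(X)}\le\|v(X)\|\,\|R(X)\| .
\]
So both $\|v(X)\|^2$ and $\ip{v(X)}X$ are at most $\|R(X)\|^2$, which proves \eqref{eq:var2}.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:beta}.}
Lemma \ref{lem:iso}(iii) gives
\begin{equation}\label{eq:D}
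\sum_i\|r-r^{(i)}\|^2\le D\le n .
\end{equation}
Since $\sum_ir_{z_i}=\ip xr=a$, we have
\[
\hat q:=\sum_ir^{(i)}_{z_i}=a-D .
\]
Write $\theta=1-\beta$, so that $\phi_n^{(i)}(\beta)=\{\Pi(x^{(i)})+\theta r^{(i)}\}/(n-1)$. For $f\in\cP$ we have $\|e_s-f\|_1=2-2f_s$. Also $\ip{\Pi(x^{(i)})}{r^{(i)}}=0$. Therefore, up to terms that do not depend on $\beta$,
\[
CV_1(\beta)=-\frac{2\hat q\,\theta}{n-1},\qquad CV_2(\beta)=\frac{\bar a\,\theta^2-2\hat q\,\theta}{n-1}.
\]
The average of the vectors $x^{(i)}$ is $(n-1)x/n$, so Jensen's inequality gives $\bar a\ge(n-1)a/n>0$. Minimising the two criteria proves \eqref{eq:beta}.

By \eqref{eq:grad},
\begin{equation}\label{eq:incr}
2r^{(i)}_{z_i}\le a-\|r^{(i)}\|^2\le2r_{z_i}.
\end{equation}
Summing the left inequality gives $(n-1)\bar a\le na-2\hat q$, which completes the proof of \eqref{eq:abar}.

The bound $\hat\beta_n^2a\le D$ is immediate for $L_1$ loss, and also when $D\ge a$. In the remaining case put $t=(D/a)^{1/2}<1$. Then
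\[
\frac{\hat q}{\bar a}\ge\frac{(n-1)(1-t^2)}{n-2+2t^2}\ge1-t,
\]
because $1+(n-1)t\ge2t^2$. Hence $\hat\beta_n^{(L_2)}\le t$.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:rate}.}
By Theorem \ref{thm:beta}, $\|\hat\phi_n-\hat p_n\|^2=\hat\beta_n^2a/n^2\le1/n$. The variable $\|\hat p_n-p\|$ has mean at most $n^{-1/2}$, and changes by at most $\sqrt2/n$ when one observation is replaced. The bounded differences inequality gives $\Prob(n^{1/2}\|\hat p_n-p\|>1+t)\le e^{-t^2}$. The tail bound follows, since $\|\cdot\|_k\le\|\cdot\|$ for $k\ge2$. The Borel--Cantelli lemma gives almost sure convergence in $\ell_2$, and Scheff\'e's lemma extends it to $\ell_1$.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:oracle}.}
Part (iii) follows from \eqref{eq:beta}: either $\hat\phi_n^{(L_1)}=\hat p_n$, or $\hat\phi_n^{(L_1)}=\hat\phi_n^{(L_2)}=\hat g_n$. For (i) and (ii) put
\[
\Lambda=n^2\Delta_n,\qquad q=n\ip pr,\qquad W=-q,\qquad M=\sum_i\ip{e_{z_i}-p}{r^{(i)}} .
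\]

\textbf{Step 1: a deterministic bound.}
If $a=0$, then $\Lambda=0$. Let $a>0$, and write $Q_b(\theta)=a\theta^2-2b\theta$. Then
\begin{equation}\label{eq:loss}
n^2\|\phi_n(1-\theta)-p\|^2=\|\Pi(x)-np\|^2+Q_q(\theta).
\end{equation}
Let $\theta^*$ minimise $Q_q$ on $[0,1]$. By \eqref{eq:beta}, $\hat\theta=1-\hat\beta_n^{(L_2)}$ minimises $Q_{q'}$ on $[0,1]$, where $q'=\hat qa/\bar a$ if $\hat q>0$, and $q'=\hat q$ otherwise. Lemma \ref{lem:iso}(iii) gives
\begin{equation}\label{eq:qM}
|\hat q-q-M|=\Big|\sum_i\ip p{r^{(i)}-r}\Big|\le\lambda .
\end{equation}
By \eqref{eq:abar}, $|q'-\hat q|\le\hat q_+/(n-1)$. Since $r\le x$, we also have $q\le\lambda n$. Hence
\[
|q'-q|\le\frac n{n-1}\big(|\hat q-q|+\lambda\big)\le2|M|+4\lambda .
\]
Put $t=|\hat\theta-\theta^*|\le1$. We claim that $Q_{q'}(\theta^*)-Q_{q'}(\hat\theta)\ge t^2\max(a,D)$. If $\hat q>0$, then $D<a$, and the claim follows from strong convexity. If $\hat q\le0$, then $\hat\theta=0$, and the difference equals $at^2+2(D-a)t\ge Dt^2$. Consequently,
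\[
\Lambda\le2t|q'-q|-t^2\max(a,D)\le9\lambda+4t|M|-t^2\{\max(a,D)+\lambda\},
\]
and so
\begin{equation}\label{eq:det}
\Lambda\le9\lambda+4\Gamma,\qquad \Gamma=\min\Big\{|M|,\frac{M^2}{\max(a,D)+\lambda}\Big\}.
\end{equation}
If $W>0$, then $\theta^*=0$, and $\Lambda$ can be positive only if $\hat q>0$. By \eqref{eq:qM},
\begin{equation}\label{eq:shell}
M>J/2\quad\text{on the event }\{W>J,\ \Lambda>0\},\text{ for every } J\ge2\lambda .
\end{equation}

\textbf{Step 2: the case $\lambda<1$.}
Let $\rho(y)=1+\|R(y)\|$, and apply Lemma \ref{lem:var} to $v(y)=R(y)/\rho(y)$. We have $\|v(X)-v(X')\|\le2\|R(X)-R(X')\|/\rho(X)$ and $\rho(X')\le2\rho(X)$. Lemma \ref{lem:iso}(iii) therefore gives
\[
\E\|v(X)-v(X')\|^2\le4\,\E\frac{R_z(X)-R_z(X')}{\rho(X)^2}
\le4\,\E\frac{R_z(X)}{\rho(X)^2}+16\,\E\frac{(R_z(X'))_-}{\rho(X')^2}.
\]
By exchangeability,
\[
(n-1)\,\E\frac{R_z(X)}{\rho(X)^2}=\E\frac{\ip X{R(X)}}{\rho(X)^2}\le1 .
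\]
By Lemma \ref{lem:iso}(iv), $(n-1)\E[(R_z(X'))_-\mid X']\le\lambda\|R(X')\|^2$. Thus $(n-1)\E\|v(X)-v(X')\|^2\le20$. The conditional mean is the best predictor of $v(X)$ given $X'$, and $\|v\|\le1$. So Lemma \ref{lem:var} yields $\E M_v^2\le21\lambda$ and $\sum_i\E\zeta_i^2\le\lambda$.

Next, $M=\rho(x)M_v+\sum_i\{\rho(x^{(i)})-\rho(x)\}\zeta_i$. By the Cauchy--Schwarz inequality and \eqref{eq:D},
\[
M^2\le\{\rho(x)^2+D\}\Big(M_v^2+\sum_i\zeta_i^2\Big).
\]
If $a>0$, then $a\ge1/2$ and $\rho(x)^2\le6a$. Hence $\E[\Gamma;a>0]\le7\cdot22\lambda$, and \eqref{eq:det} gives $\E\Lambda\le625\lambda$. This proves (ii) and, by Markov's inequality, (i). In the remaining steps $\lambda\ge1$.

\textbf{Step 3: a localised second moment.}
Put $H=\E a+\lambda$ and $m=\E\|R(X)\|^2$. Since $\|r^{(n)}\|\le\|r\|+1$, we have $m\le2H$. For $J\ge H$ let $v$ be the projection onto the truncated polar cone
\[
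V=\{w\in\cK^\circ:-n\ip pw\le J+\lambda\}.
\]
On the event $\{W\le J\}$ every $r^{(i)}$ lies in $V$, by Lemma \ref{lem:iso}(iii). As $r^{(i)}$ is the point of $\cK^\circ$ nearest to $x^{(i)}$, it then equals $v(x^{(i)})$. So $M=M_v$ on this event, and \eqref{eq:var2} gives
\begin{equation}\label{eq:loc}
\E[M^2;W\le J]\le\lambda(2m+J+\lambda)\le6\lambda J\qquad\text{for } J\ge H .
\end{equation}
Taking $V=\cK^\circ$ instead, and using $-n\ip p{r^{(n)}}\le W_++\lambda$, we get
\begin{equation}\label{eq:glob}
\E M^2\le\lambda(2m+\E W_++\lambda)\le6\lambda J\qquad\text{for } J\ge\max(H,\E W_+).
\end{equation}

\textbf{Step 4: the lower tail of $a$.}
By \eqref{eq:incr} and $0\le r_{z_i}-r^{(i)}_{z_i}\le1$,
\[
(a-\|r^{(i)}\|^2)^2\le8(r^{(i)}_{z_i})^2+8(r_{z_i}-r^{(i)}_{z_i}).
\]
The Efron--Stein inequality now gives $\operatorname{Var}a\le8\lambda m+8\E D$. By Lemma \ref{lem:iso}(iv),
\[
\E D=\E a-n\,\E\ip p{R(X)}\le\E a+\lambda m .
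\]
Hence $\operatorname{Var}a\le40\lambda H$. By Chebyshev's inequality, the event $\mathcal B=\{a+\lambda<H/2\}$ satisfies
\begin{equation}\label{eq:B}
\Prob(\mathcal B)\le160\lambda/H .
\end{equation}
Outside $\mathcal B$ we have $\Gamma\le2M^2/H$.

\textbf{Step 5: proof of (i).}
Let $u\ge2$ and $J=\max(H,u\lambda)$. If $J=u\lambda$, then $\Gamma\le|M|$ and \eqref{eq:loc} give $\Prob(\Gamma>u\lambda,\,W\le J)\le6/u$. If $J=H$, then \eqref{eq:B} and \eqref{eq:loc} give
\[
\Prob(\Gamma>u\lambda,\,W\le J)\le\Prob(\mathcal B)+\Prob(M^2>u\lambda H/2,\,W\le H)\le172/u .
\]
For $J'\ge J$, \eqref{eq:shell} and \eqref{eq:loc} give
\[
\Prob(J'<W\le2J',\,\Lambda>0)\le\frac{4\,\E[M^2;W\le2J']}{J'^2}\le\frac{48\lambda}{J'} .
\]
Summing over $J'=2^lJ$, $l\ge0$, we obtain $\Prob(W>J,\,\Lambda>0)\le96/u$. With \eqref{eq:det} this shows that $\Prob\{\Lambda>(9+4u)\lambda\}\le268/u$. The choice $u=268/\delta$ proves (i).

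\textbf{Step 6: proof of (ii).}
Put $J_l=2^{l+1}H$, and let $l_0$ be the least $l\ge0$ with $J_l\ge\E W_+$. By \eqref{eq:loc} and \eqref{eq:B},
\[
\E[\Gamma;W\le J_0]\le\frac2H\,\E[M^2;W\le J_0]+\big\{\E[M^2;W\le J_0]\,\Prob(\mathcal B)\big\}^{1/2}\le68\lambda .
\]
On $\{W>J_l,\,\Lambda>0\}$ we have $\Gamma\le2M^2/J_l$ by \eqref{eq:shell}. So \eqref{eq:loc} and \eqref{eq:glob} give
\[
\E[\Gamma;J_l<W\le J_{l+1},\,\Lambda>0]\le24\lambda,\qquad
\E[\Gamma;W>J_{l_0},\,\Lambda>0]\le12\lambda .
\]
Therefore $\E\Lambda\le C\lambda(1+l_0)$.

It remains to bound $l_0$. We have $W=\ip{\Pi(x)-np}r$, and when $W>0$ the oracle mixture is $\hat g_n$. By the Cauchy--Schwarz inequality, $\E W_+\le n(\cR_n^*\,\E a)^{1/2}$. Since $H\ge2(\lambda\,\E a)^{1/2}$, this gives $\E W_+/H\le(\cR_n^*/\sigma_n^2)^{1/2}$. Hence $1+l_0\le C\log(2+\cR_n^*/\sigma_n^2)$.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
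(i) We use the sign mixture of \cite{Paninski}. Let $\varepsilon^2=\sqrt d/n\le1$, and for $\eta\in\{-1,1\}^d$ put
\[
p^\eta_{s_j}=\frac{1+\varepsilon\eta_j}{2d},\qquad p^\eta_{t_j}=\frac{1-\varepsilon\eta_j}{2d}.
\]
Under $\Prob_0$ the sample is drawn from the uniform p.m.f. Under $\Prob_1$ the vector $\eta$ is uniform and the sample is drawn from $p^\eta$. With $\eta'$ an independent copy of $\eta$, the $\chi^2$-divergence between the two laws of the sample satisfies
\[
1+\chi^2=\E\Big(1+\frac{\varepsilon^2}d\sum_j\eta_j\eta_j'\Big)^n\le\exp\Big(\frac{n^2\varepsilon^4}{2d}\Big)=e^{1/2}.
\]
Their total variation distance is thus at most $\frac12(e^{1/2}-1)^{1/2}<0.41$.

Let $V_j=x_{s_j}-x_{t_j}$. Then $r_{s_j}=-r_{t_j}=(V_j)_+/2$ and $a=\frac12\sum_j(V_j)_+^2$. In the notation of \eqref{eq:loss}, $q=0$ under $\Prob_0$. Under $\Prob_1$,
\[
q=\frac{n\varepsilon}{2d}\,T,\qquad T=\sum_j\eta_j(V_j)_+ .
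\]
Condition, under $\Prob_1$, on the totals $n_j=x_{s_j}+x_{t_j}$. The pairs $(\eta_j,V_j)$ are then independent. The variable $\eta_jV_j$ is independent of $\eta_j$ and is a sum of $n_j$ independent signs with mean $\varepsilon$. So $\eta_j(V_j)_+$ has conditional mean $\varepsilon n_j/2$ and conditional second moment $\{n_j+\varepsilon^2n_j(n_j-1)\}/2$. The conditional mean of $T$ is the constant $\varepsilon n/2$, and therefore
\[
\operatorname{Var}T\le2\,\E a=\tfrac12\{n+\varepsilon^2n(n-1)/d\}\le n .
\]
The same computation with $\varepsilon=0$ gives $2\E a\le n$ under $\Prob_0$. Thus $\{a>10n\}$ has probability at most $0.05$ under both laws, and $\Prob_1(T<\varepsilon n/4)\le16/\sqrt d\le0.16$.

Put $\tau=n/(64\sqrt d)$ and $\tilde\theta=1-\tilde\beta$. Under $\Prob_0$ we have $a\theta^*=0$. Under $\Prob_1$, on $\{T\ge\varepsilon n/4\}$, we have $q\ge8\tau$ and $a\ge T^2/(2d)\ge2\tau$, so $a\theta^*=\min(a,q)\ge2\tau$. By \eqref{eq:loss}, the regret of $\tilde\beta$ is at least $a(\tilde\theta-\theta^*)^2/n^2$. It is therefore at least $\tau^2/(10n^3)=1/(40960\,nd)$ on each of the events
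\begin{align*}
&\{a\tilde\theta\ge\tau,\ a\le10n\}&&\text{under }\Prob_0,\\
&\{a\tilde\theta<\tau,\ a\le10n,\ T\ge\varepsilon n/4\}&&\text{under }\Prob_1 .
\end{align*}
The two probabilities add up to at least $1-0.41-0.10-0.16=0.33$. So the claim holds for the uniform p.m.f.\ or for some $p^\eta$.

(ii) With probability $\delta=1/(4d)$ we have $z_1=z_2=s_j$ for some $j$. In that case $CV_2(0)=0$, so the estimator is $e_{s_j}$. The oracle is $(e_{s_j}+e_{t_j})/2$, and $\Delta_n=1/2=\sigma_n^2/(2\delta)$.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:chain}.}
The first part adapts the tangent cone argument of \citet[Proposition 2.1]{Bellec} to mixtures. Fix $u\in\cK$ with $k$ distinct values. Put $\xi=\hat p_n-p$, $b=u-p$ and $w=\hat g_n-u\in\cT_u$. The inequality $\ip{\hat p_n-\hat g_n}{w}\ge0$ reads $\ip bw\le\ip\xi w-\|w\|^2$. Since $\phi_n(\beta)-p=(1-\beta)\xi+\beta b+\beta w$, we obtain
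\[
\|\phi_n(\beta)-p\|^2\le\|(1-\beta)\xi+\beta b\|^2+2\ip\xi{\beta w}-\|\beta w\|^2
\le\|(1-\beta)\xi+\beta b\|^2+F(\xi),
\]
where $F(\xi)=\sup_{v\in\cT_u}\{2\ip\xi v-\|v\|^2\}$ is the squared norm of the projection of $\xi$ onto $\cT_u$. Take $\beta=1/(1+n\|b\|^2)$, and use $\E\xi=0$ and $\E\|\xi\|^2\le1/n$. This gives
\begin{equation}\label{eq:harm}
\cR_n^*\le\frac{\|b\|^2}{1+n\|b\|^2}+\E F(\xi).
\end{equation}

We compare $\xi$ with an i.i.d.\ vector. Let $m_1,\dots,m_n$ be Poisson with mean one, let $z_{i,1}=z_i$, and let $z_{i,l}$, $l\ge2$, be further draws from $p$, all independent. The vector $P=\sum_i\sum_{l\le m_i}e_{z_{i,l}}$ has independent Poisson coordinates with means $np_s$, and
\[
\E[P-np\mid z_1,\dots,z_n]=(1-e^{-1})\,n\xi .
\]
Add to each coordinate of $P-np$ an independent centred Poisson variable with variance $\lambda-np_s$. The resulting vector $Z$ has the same conditional mean, and its coordinates are i.i.d., centred, with variance $\lambda$.

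By Corollary 3.3 of \cite{SGP}, the isotonic regression of $l$ such variables on a chain has expected squared norm $\lambda\sum_{j\le l}1/j\le\lambda\log(el)$. The cone $\cT_u$ is a product of $k$ monotone cones whose dimensions add up to $d$. The function $F$ is convex and homogeneous of degree two. So Jensen's inequality and the concavity of the logarithm give
\[
(1-e^{-1})^2n^2\,\E F(\xi)\le\E F(Z)\le\lambda k\log(ed/k).
\]
Insert this into \eqref{eq:harm} and apply Theorem \ref{thm:oracle}(ii). The remainder there is absorbed, because $\cR_n^*/\sigma_n^2\le1/\|p\|_\infty\le d$ and $\log(ed)\le k\log(ed/k)$.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:limit}.}
The finite-dimensional distributions of $n^{1/2}(\hat p_n-p_n)$ converge to those of $Y$. For finite $F\subset\cS$, the expected squared norm of this vector outside $F$ is at most $\sum_{s\notin F}p_{n,s}$, which tends to $\sum_{s\notin F}p_s$. This gives tightness in $\ell_2$. Hence $y_n=(x-np)/\sqrt n$ converges in distribution to $y=Y+h$. By Skorokhod's representation we may assume that $y_n\to y$ almost surely.

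For $c>0$ the set $A_c$ is finite. If $w\ne0$ is supported on $A_c$ and has sum zero, then $\operatorname{Var}\ip wY=c\|w\|^2>0$. So, almost surely,
\begin{equation}\label{eq:gen}
\text{for each $c>0$, distinct nonempty subsets of $A_c$ have distinct averages of $y$.}
\end{equation}

\textbf{The residual.}
The vector $\{\Pi(x)-np\}/\sqrt n$ is the projection of $y_n$ onto $\cK_n=\cK-\sqrt n\,p$. These closed convex sets increase with $n$ and lie in $\cT_p$. We show that their union is dense in $\cT_p$.

Soft thresholding preserves $\cT_p$, so finitely supported vectors are dense in $\cT_p$. Let $v\in\cT_p$ have finite support. Consider the pairs $s\preceq t$ with $p_s<p_t$ for which $v_s\ne0$ or $v_t\neq0$. By Assumption \ref{as}, only finitely many $t$ occur in such pairs. Each positive value of $p$ is isolated, so the gaps $p_t-p_s$ are bounded away from zero. Hence $v+\sqrt n\,p\in\cK$ for large $n$, which proves density.

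If $G_n$ is the projection of $y$ onto $\cK_n$, then $\|G_n-G\|^2\le\|y-G_n\|^2-\|y-G\|^2\to0$. Since projections are nonexpansive,
\begin{equation}\label{eq:res}
\{\Pi(x)-np\}/\sqrt n\to G,\qquad r/\sqrt n\to U .
\end{equation}
As $\|r^{(i)}-r\|\le1$, both $a/n$ and $\bar a/n$ tend to $\|U\|^2$.

\textbf{The divergence.}
Fix $s\in A_c$ with $c>0$, and let $B(s)=\{t\in A_c:G_t=G_s\}$. Then $G_s$ is the average of $y$ over $B(s)$. Let $x'$ be either $x$ or $x-e_s$, which is a count vector for large $n$. In both cases \eqref{eq:res} holds with $x'$ in place of $x$.

Since $c$ is an isolated value of $p$, the level set $B'$ of $\Pi(x')$ that contains $s$ lies in $A_c$ for large $n$. By Lemma \ref{lem:iso}(ii), $\Pi_s(x')$ is the average of $x'$ over $B'$. So \eqref{eq:res} shows that the average of $y$ over $B'$ tends to $G_s$. By \eqref{eq:gen}, $B'=B(s)$ for large $n$, in both cases. It follows that, for large $n$,
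\[
R_s(x)-R_s(x-e_s)=1-1/|B(s)| .
\]
These increments always lie in $[0,1]$, and $\hat p_n\to p$ in $\ell_1$ by Scheff\'e's lemma. Therefore
\[
\frac Dn=\sum_{s:x_s>0}\hat p_{n,s}\{R_s(x)-R_s(x-e_s)\}\to\sum_{s:p_s>0}p_s\Big(1-\frac1{|B(s)|}\Big)=\nu .
\]

\textbf{The case of $L_2$ loss.}
For either loss,
\[
n^{1/2}(\hat\phi_n-p_n)=y_n-n^{1/2}(p_n-p)-\hat\beta_n\,r/\sqrt n .
\]
If $U=0$, the right side tends to $Y$. If $U\ne0$, then \eqref{eq:beta} gives $\hat\beta_n^{(L_2)}\to\min\{1,\nu/\|U\|^2\}$, and the first limit follows.

\textbf{The case of $L_1$ loss.}
The same argument applies once we know that $\Prob(\|U\|^2=\nu>0)=0$. On this event $N_c<|A_c|$ for some $c>0$. Fix such a $c$, and let $Y^c$ be the restriction of $Y$ to $A_c$ minus its average. This is a nondegenerate Gaussian vector in the zero-sum subspace. It is uncorrelated with, and hence independent of, $(Y_t)_{t\notin A_c}$.

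We can write $\|U\|^2-\nu=\Psi+\Psi'$, where $\Psi'$ depends only on $(Y_t)_{t\notin A_c}$, and
\[
\Psi=\sum_{s\in A_c}U_s^2-c\,(|A_c|-N_c)
\]
depends only on $Y^c$. When $N_c<|A_c|$, the sum in $\Psi$ is the within-block sum of squares of $y$ for a partition of $A_c$ with a block of size at least two. So on that event $\Psi$ equals one of finitely many nonconstant polynomials in $Y^c$, each of which has a continuous distribution. Conditioning on $\Psi'$ gives $\Prob(\Psi+\Psi'=0,\ N_c<|A_c|)=0$. A union over the countably many values $c$ completes the proof.
\eop

\end{document}
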